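\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{{\rm Var}}
\def\sA{{\mathsf A}}
\def\sZ{{\mathsf Z}}
\def\rd{{\rm d}}
\def\deq{\triangleq}

\title{A Short Proof of the Continuity Bounds for Generalized Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Xu's theorem that bounds the difference between the generalized entropies of two distributions by their KL divergence. The proof covers both directions of the bound, arbitrary majorants of the cumulant generating function, and the convergence of the bound to zero. Its only analytic ingredient is the inequality $1+t\le e^t$. It uses no duality theorem, no regularity property of the Legendre dual, and no formula for the inverse of that dual. As a result, the strict convexity assumption in the theorem can be dropped. We also give one-line derivations of the companion bounds for other statistical distances and of the associated excess risk bound. The change-of-measure step is classical, and we specify which parts of the known proofs are kept and which are removed.
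\end{abstract}

\tableofcontents

\section{Introduction}
\subsection{Generalized entropy}
Fix an outcome space $\sZ$, an action space $\sA$, and a loss function $\ell:\sZ\times\sA\to\R$ that is measurable in its first argument. The \emph{generalized entropy} \cite{GD04} of a distribution $P$ on $\sZ$ is
\begin{align}\label{eq:H}
H_\ell(P)\deq\inf_{a\in\sA}\E_P[\ell(Z,a)].
\end{align}
The log loss gives the Shannon entropy, the quadratic loss gives the variance, and the zero-one loss gives the least probability of guessing $Z$ wrongly. If the outcome is a pair $(X,Y)$ and the actions are rules for predicting $Y$ from $X$, then \eqref{eq:H} is the Bayes risk, also called the generalized conditional entropy.

\subsection{Continuity bounds}
Xu \cite{Xu20} bounded $H_\ell(P)-H_\ell(Q)$ from above and below by several statistical distances. We take as the main theorem his bound in terms of the KL divergence $D(P\|Q)$ \cite[Theorem~2]{Xu20}. It allows unbounded losses, and it has the longest proof among his general entropy difference bounds. We prove it in full in Section~\ref{sec:KL}. Section~\ref{sec:other} obtains the companion bounds \cite[Theorems~1 and 3--7]{Xu20}, and Section~\ref{sec:comp} compares the argument with earlier ones.

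\subsection{Application to statistical learning}
A learner who does not know $P$ may act optimally for a surrogate $Q$, such as the empirical distribution or a fitted model. The price of doing so is the excess risk. Section~\ref{sec:excess} derives the two results of \cite{Xu20} that convert entropy difference bounds into excess risk bounds from a single inequality.

\subsection{Novelty}
Xu's theorem belongs to a line of transportation inequalities that includes \cite{BG99}, \cite[Lemma~4.18]{BLM13}, \cite{JHW17} and \cite{BZV19}, with extensions to other divergences in \cite{AH20,EG22}. The usual proof has two stages. The first is a change of measure, normally through the Donsker--Varadhan formula. The second is a convex-analytic study of a Legendre dual and its inverse.

Our simplification is to remove the second stage. The same linear inequality, read in three ways, gives the entropy difference bound, shows that this bound is nonnegative, and shows that it tends to zero. For the first stage we integrate a scalar Young inequality. That device is classical \cite[Section~5.1]{Ledoux01}, and related uses of it appear in \cite{NWJ10,CR23}. The reduction to a difference of means in \eqref{eq:reduce} is Xu's. We claim neither of these steps as new, and we prove both.

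\section{Bounds on entropy difference}
As in \cite{Xu20}, expected losses are assumed to be well defined, and $H_\ell(P)$ and $H_\ell(Q)$ are finite and attained at actions $a_P$ and $a_Q$. Logarithms are natural, and $0\log0=0$. A bound involving an infinite distance is read as $+\infty$.

To treat both directions together, let $(\Delta,f)$ denote either of the pairs
\begin{align}
\Delta_+&\deq H_\ell(P)-H_\ell(Q), & f_+&\deq\ell(\cdot,a_Q),\\
\Delta_-&\deq H_\ell(Q)-H_\ell(P), & f_-&\deq-\ell(\cdot,a_P).
\end{align}
By \eqref{eq:H}, $H_\ell(P)\le\E_P[\ell(Z,a_Q)]$ and $H_\ell(Q)\le\E_Q[\ell(Z,a_P)]$. Hence, for either pair,
\begin{align}\label{eq:reduce}
\Delta\le\E_Pf-\E_Qf .
\end{align}
At least one of the two means is finite, so the right-hand side is well defined.

\subsection{Bounds via KL divergence}\label{sec:KL}
\subsubsection{General result}
For $b\in(0,\infty]$ and any function $\varphi:[0,b)\to\R$, the Legendre dual and its generalized inverse are defined in \cite[Theorem~2]{Xu20} by
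\[
\varphi^*(\gamma)\deq\sup_{0\le\lambda<b}\{\lambda\gamma-\varphi(\lambda)\},
\qquad
\varphi^{*-1}(x)\deq\sup\{\gamma\in\R:\varphi^*(\gamma)\le x\}.
\]
Written out, the second definition reads
\begin{align}\label{eq:inv}
\varphi^{*-1}(x)=\sup\big\{\gamma\in\R:\ \lambda\gamma\le x+\varphi(\lambda)\ \text{ for all }0\le\lambda<b\big\}.
\end{align}

\begin{theorem}\label{th:KL}
For either pair $(\Delta,f)$, suppose that $\E_Qf$ is finite and
\begin{align}\label{eq:cgf}
\log\E_Q\big[e^{\lambda(f-\E_Qf)}\big]\le\varphi(\lambda)\qquad\text{for all }0\le\lambda<b.
\end{align}
Then
\begin{align}\label{eq:main}
\Delta\le\varphi^{*-1}\big(D(P\|Q)\big).
\end{align}
If $\varphi(0)=\varphi'(0)=0$, then $\lim_{x\downarrow0}\varphi^{*-1}(x)=0$. In the subgaussian case, where $\varphi(\lambda)=\sigma^2\lambda^2/2$ and $b=\infty$, we have $\Delta\le\sqrt{2\sigma^2D(P\|Q)}$.
\end{theorem}

\noindent{\bf Remark.} The pair $(\Delta_+,f_+)$ gives the statements of \cite[Theorem~2]{Xu20} about $\varphi_Q$ and $\sigma_Q$, and $(\Delta_-,f_-)$ gives those about $\varphi_P$ and $\sigma_P$. Together these are the whole theorem. The limit is stated there under the extra assumption that $\varphi$ is strictly convex.

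\begin{proof}[Proof of Theorem~\ref{th:KL}]
Let $D\deq D(P\|Q)$. The bounds on $\Delta$ are trivial if $D=\infty$, so let $D<\infty$ and $r\deq\rd P/\rd Q$. For any measurable $u:\sZ\to\R$,
\[
ru\le r\log r+e^u-r .
\]
Where $r>0$, this is $t\le e^t-1$ at $t=u-\log r$, multiplied by $r$. Where $r=0$, it says $0\le e^u$. If $\E_Q[e^u]\le1$, the right-hand side is $Q$-integrable with integral at most $D$. Therefore
\begin{align}\label{eq:young}
\E_Q[e^u]\le1\quad\Longrightarrow\quad\E_Pu\le D .
\end{align}
By \eqref{eq:cgf}, this applies to $u=\lambda(f-\E_Qf)-\varphi(\lambda)$, and gives
\begin{align}\label{eq:key}
\lambda(\E_Pf-\E_Qf)\le D+\varphi(\lambda)\qquad\text{for all }0\le\lambda<b .
\end{align}
So $\E_Pf-\E_Qf$ belongs to the set in \eqref{eq:inv} with $x=D$. With \eqref{eq:reduce}, this proves \eqref{eq:main}. In the subgaussian case, \eqref{eq:key} gives $\Delta\le\inf_{\lambda>0}(D/\lambda+\sigma^2\lambda/2)=\sqrt{2\sigma^2D}$.

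For the limit, let $0<\sqrt x<b$. Keeping $f$ fixed and replacing $P$ by $Q$ in \eqref{eq:key} shows that $\varphi\ge0$, so the set in \eqref{eq:inv} contains $0$. Every element of that set obeys the constraint at $\lambda=\sqrt x$. Thus
\begin{align}\label{eq:squeeze}
0\le\varphi^{*-1}(x)\le\sqrt x+\frac{\varphi(\sqrt x)}{\sqrt x},
\end{align}
and the right-hand side tends to $0$ when $\varphi(0)=\varphi'(0)=0$.
\end{proof}

\subsubsection{Example: variance near a Gaussian}
The bound $|\Var_P[Z]-\sigma^2|\le2\sigma^2(\sqrt D+D)$ for a Gaussian $Q$ is obtained in \cite[Corollary~4]{Xu20} from central and noncentral $\chi^2$ moment generating functions, two Legendre duals, and a separate estimate of the shift in mean. Using \eqref{eq:young} directly avoids most of these computations and sharpens one direction. The test function below is the familiar one from the maximum entropy property of the Gaussian \cite[Chapter~8]{CT06}.

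\begin{corollary}
If $Q=\mathcal N(m,\sigma^2)$ with $\sigma>0$, and $D=D(P\|Q)<\infty$, then
\[
-2\sigma^2\sqrt D\le\Var_P[Z]-\sigma^2\le2\sigma^2\big(\sqrt D+D\big).
\]
\end{corollary}
\begin{proof}
Taking $u(z)=(z-m)^2/(4\sigma^2)-\frac12\log2$ in \eqref{eq:young} shows that $P$ has a finite second moment. Let $\mu$ be its mean and $v\sigma^2$ its variance; $v>0$ because $P\ll Q$. Now take $u=\log(\rd G/\rd Q)$ with $G=\mathcal N(\mu,v\sigma^2)$. Then
\[
2D\ge2\,\E_Pu=v-1-\log v+\frac{(\mu-m)^2}{\sigma^2}\ge v-1-\log v .
\]
If $v\le1$, the last expression is at least $(1-v)^2/2$, so $1-v\le2\sqrt D$. If $v\ge1$, it is at least $(\log v)^2/2$, so $v-1\le2D+\log v\le2D+2\sqrt D$.
\end{proof}

\subsection{Bounds via other statistical distances}\label{sec:other}
The next statement collects \cite[Theorems~1, 3, 5 and 7]{Xu20}. The estimates in its proof are standard. Applying them directly replaces the appeals made in \cite{Xu20} to the Hammersley--Chapman--Robbins bound, the data processing inequality, and Kantorovich--Rubinstein duality.

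\begin{theorem}\label{th:other}
For either pair $(\Delta,f)$, the following hold.
\begin{enumerate}[label=(\alph*)]
\item If $f$ takes values in $[\alpha,\beta]$, then $\Delta\le(\beta-\alpha)\,d_{\rm TV}(P,Q)$, where $d_{\rm TV}(P,Q)\deq\frac12|P-Q|(\sZ)$.
\item If $\Var_Q[f]<\infty$, then $\Delta\le\sqrt{\Var_Q[f]\,\chi^2(P\|Q)}$, where $\chi^2(P\|Q)\deq\E_Q[(\frac{\rd P}{\rd Q}-1)^2]$ if $P\ll Q$, and $\chi^2(P\|Q)\deq\infty$ otherwise.
\item If $f$ is $\rho$-Lipschitz for a metric $d$ on $\sZ$, then $\Delta\le\rho\,\mathcal W_d(P,Q)$, where $\mathcal W_d(P,Q)$ is the infimum of $\E[d(U,V)]$ over couplings of $U\sim P$ and $V\sim Q$.
\item $\Delta\le\sup_{a\in\sA}\big|\E_P[\ell(Z,a)]-\E_Q[\ell(Z,a)]\big|$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (d) is immediate from \eqref{eq:reduce}. For (a), (b) and (c), assume that the distance is finite, and write $\E_Pf-\E_Qf$ respectively as
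\begin{align*}
\int(f-\alpha)\,\rd(P-Q)&\le(\beta-\alpha)(P-Q)^+(\sZ)=(\beta-\alpha)\,d_{\rm TV}(P,Q),\\
\E_Q\Big[\Big(\frac{\rd P}{\rd Q}-1\Big)(f-\E_Qf)\Big]&\le\sqrt{\chi^2(P\|Q)\,\Var_Q[f]},\\
\E[f(U)-f(V)]&\le\rho\,\E[d(U,V)].
\end{align*}
The second line is the Cauchy--Schwarz inequality. In the third, take the infimum over couplings.
\end{proof}

\noindent{\bf Remark.} Theorem~\ref{th:KL} and parts (a)--(c) were proved by bounding $\E_Pf-\E_Qf$. This number depends only on the distributions of the relevant loss, $\ell(Z,a_Q)$ or $\ell(Z,a_P)$, under $P$ and $Q$. The same estimates can therefore be applied to those two distributions, with $f(t)=\pm t$. This replaces each distance by the distance between the loss distributions, with $\rho=1$ in (c), and gives the refinements in \cite[Theorems~4 and 6]{Xu20}.

\subsection{Comparison with existing proofs}\label{sec:comp}
The proof in \cite[Appendix~A]{Xu20} invokes the Donsker--Varadhan theorem for each direction. For the limit, it argues from convexity that $\varphi^*$ is strictly increasing and continuous, and then transfers these properties to the inverse. That argument has to be restricted to a neighborhood of the origin. For example, if $\varphi(\lambda)=\log\cosh\lambda$ and $b=\infty$, then $\varphi^*$ is infinite on $(1,\infty)$ and $\varphi^{*-1}$ is constant on $[\log2,\infty)$. The single estimate \eqref{eq:squeeze} replaces this analysis and also supplies a rate.

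Other treatments identify the optimal value of $\lambda$ or the value it attains. Bu, Zou and Veeravalli \cite[Theorem~1]{BZV19} use the inversion formula of \cite[Lemma~2.4]{BLM13}, which is stated for smooth convex $\varphi$. Esposito and Gastpar \cite[Theorem~1]{EG22} assume strong convexity and choose $\lambda$ through the inverse of $\varphi'$. Agrawal and Horel \cite{AH20} use convex duality on spaces of measures, and obtain much more, namely optimal bounds for general $f$-divergences. The most economical version we know is \cite[Lemma~A.1]{XR20}. Like \cite{Xu20} and the proof above, it reads the inequality off the definition of the generalized inverse. It quotes the Donsker--Varadhan theorem, however, and does not include the limit.

For the inequality \eqref{eq:main} taken alone, our gain over that version is modest: a quoted theorem is replaced by a classical two-line computation. The content of this step cannot be avoided, because \eqref{eq:main} implies \eqref{eq:young} for bounded $u$. Indeed, take a single action with loss $u$, let $b=\infty$, and define $\varphi$ by equality in \eqref{eq:cgf} for $f_+=u$. Then \eqref{eq:main} and the constraint at $\lambda=1$ in \eqref{eq:inv} give $\E_Pu\le D(P\|Q)+\log\E_Q[e^u]$. For the full theorem, the gain is that no further analytic tool is needed once \eqref{eq:young} is available.

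\section{Application to excess risk}\label{sec:excess}
Let $R_{\rm excess}\deq\E_P[\ell(Z,a_Q)]-H_\ell(P)$ be the cost of using $a_Q$ when the true distribution is $P$. The following is the usual comparison argument for empirical risk minimization \cite[Chapter~8]{DGL96}, written in the form \eqref{eq:reduce}.

\begin{corollary}\label{co:excess}
If $\E_Pf_+-\E_Qf_+\le B$ and $\E_Pf_--\E_Qf_-\le B$, then $R_{\rm excess}\le2B$. Moreover, Theorem~\ref{th:KL} and Theorem~\ref{th:other}(a)--(c) hold for the pair $(\Delta,f)=(R_{\rm excess},f_++f_-)$.
\end{corollary}
\begin{proof}
The function $f=f_++f_-=\ell(\cdot,a_Q)-\ell(\cdot,a_P)$ has $\E_Pf=R_{\rm excess}$ and $\E_Qf\le0$. So \eqref{eq:reduce} holds for this pair. The first claim follows by linearity. The second follows because those proofs use nothing about the pair beyond \eqref{eq:reduce}.
\end{proof}

When $Q$ is the empirical distribution, the first claim is \cite[Lemma~3]{Xu20}. When the outcomes are pairs $(x,y)$ and the actions are decision rules $\psi$ with loss $\ell(y,\psi(x))$, it is the first assertion of \cite[Theorem~15]{Xu20}. The second assertion of that theorem follows on replacing $Q$ by $P_XQ_{Y|X}$, since a rule that is optimal under $Q_{Y|X=x}$ for each $x$ is optimal for every marginal distribution of $X$.

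\section{Possible improvements and extensions}
The same proof allows two further hypotheses to be relaxed.
\begin{itemize}[leftmargin=*]
\item The exact condition for the bound to vanish. Since $\varphi\ge0$, the constraint at $\lambda=0$ in \eqref{eq:inv} is void for $x\ge0$, and each remaining constraint defines a half-line. Hence $\varphi^{*-1}(x)=\inf_{0<\lambda<b}(x+\varphi(\lambda))/\lambda$, which is the formula of \cite[Lemma~2.4]{BLM13} without its regularity assumptions. Exchanging the infima over $x$ and $\lambda$ gives
\[
\lim_{x\downarrow0}\varphi^{*-1}(x)=\inf_{0<\lambda<b}\frac{\varphi(\lambda)}{\lambda}.
\]
The bound therefore tends to zero if and only if this infimum is zero.

\item Approximately optimal actions. The bounds on $\Delta_+$ use only $a_Q$, and those on $\Delta_-$ use only $a_P$. If the action used is within $\varepsilon$ of optimal, then \eqref{eq:reduce} holds with $\varepsilon$ added to its right-hand side, and so do the bounds of Theorems~\ref{th:KL} and \ref{th:other}. This covers problems in which the infimum in \eqref{eq:H} is not attained.
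\end{itemize}

\begin{thebibliography}{99}

\bibitem{GD04}
P.~D. Gr\"unwald and A.~P. Dawid, ``Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory,'' \emph{Ann. Statist.}, vol.~32, no.~4, pp.~1367--1433, 2004.

\bibitem{Xu20}
A.~Xu, ``Continuity of generalized entropy and statistical learning,'' arXiv:2012.15829, 2020.

\bibitem{BG99}
S.~G. Bobkov and F.~G\"otze, ``Exponential integrability and transportation cost related to logarithmic Sobolev inequalities,'' \emph{J. Funct. Anal.}, vol.~163, no.~1, pp.~1--28, 1999.

\bibitem{BLM13}
S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press, 2013.

\bibitem{JHW17}
J.~Jiao, Y.~Han, and T.~Weissman, ``Dependence measures bounding the exploration bias for general measurements,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2017.

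\bibitem{BZV19}
Y.~Bu, S.~Zou, and V.~V. Veeravalli, ``Tightening mutual information based bounds on generalization error,'' arXiv:1901.04609, 2019.

\bibitem{AH20}
R.~Agrawal and T.~Horel, ``Optimal bounds between $f$-divergences and integral probability metrics,'' arXiv:2006.05973, 2020.

\bibitem{EG22}
A.~R. Esposito and M.~Gastpar, ``From generalisation error to transportation-cost inequalities and back,'' arXiv:2202.03956, 2022.

\bibitem{Ledoux01}
M.~Ledoux, \emph{The Concentration of Measure Phenomenon}. American Mathematical Society, 2001.

\bibitem{NWJ10}
X.~Nguyen, M.~J. Wainwright, and M.~I. Jordan, ``Estimating divergence functionals and the likelihood ratio by convex risk minimization,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~11, pp.~5847--5861, 2010.

\bibitem{CR23}
Y.~Chu and M.~Raginsky, ``A unified framework for information-theoretic generalization bounds,'' arXiv:2305.11042, 2023.

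\bibitem{CT06}
T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Wiley, 2006.

\bibitem{XR20}
A.~Xu and M.~Raginsky, ``Minimum excess risk in Bayesian learning,'' arXiv:2012.14868, 2020.

\bibitem{DGL96}
L.~Devroye, L.~Gy\"orfi, and G.~Lugosi, \emph{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.

\end{thebibliography}
\end{document}
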